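# Sharpness of the Pointwise Strong Rate of Kernel Estimators for Right-Censored NA Data: An Information Dimension Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For right-censored negatively associated (NA) data, kernel density and hazard estimators are known to have stochastic error $O(b_n^{-1}(n^{-1}\ln n)^{1/2})$ almost surely. We determine when this can be improved at a fixed point near which the density is bounded away from zero and infinity. Let $b_n=c_0n^{-\gamma}$ with $0<\gamma<1/2$, and let the kernel $k$ be compactly supported, of bounded variation and continuous at zero. Then $O$ can be replaced by $o$ for all independent pairs of NA survival and censoring sequences if and only if the measure $|dk|$ has lower information dimension one. Otherwise a strictly stationary NA sequence attains the rate. This happens for the uniform kernel and for some Hölder continuous kernels. For Lipschitz kernels the worst-case logarithmic factor is $(\ln\ln n)^{1/2}$, and each power $(\ln n)^c$ with $0<c<1/2$ is the worst-case factor for some absolutely continuous kernel.

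## 1 Introduction

Negative association is a standard model for samples in which large values of some observations go with small values of the others.

**Definition** (Joag-Dev and Proschan, 1983). *A sequence $\{T_i\}$ is negatively associated (NA) if*
$$\operatorname{cov}\big(\psi_1(T_i;i\in B_1),\ \psi_2(T_i;i\in B_2)\big)\le0$$
*for all disjoint finite sets $B_1,B_2$ and all bounded, coordinatewise nondecreasing functions $\psi_1,\psi_2$.*

Joag-Dev and Proschan (1983) showed that the property is preserved by independent unions and by nondecreasing functions of disjoint groups of variables. Shao (2000) compared maximal partial sums of NA variables with those of independent ones. Wu and Chen (2013) obtained strong rates for the Kaplan–Meier estimator.

Let the survival times $T_i\ge0$ have distribution function $F$, and let the censoring times $Y_i\ge0$ have distribution function $G$. We observe $X_i=T_i\wedge Y_i$ and $\delta_i=I(T_i\le Y_i)$. Write $S_T=1-F$, $S_Y=1-G$, $\bar L=S_TS_Y$, $H=-\ln S_T$ and $\tau_L=\sup\{x:\bar L(x)>0\}$. With $N_n(x)=\sum_{i\le n}I(X_i\le x,\delta_i=1)$ and $\bar L_n(x)=n^{-1}\sum_{i\le n}I(X_i>x)$, the Nelson–Aalen and Kaplan–Meier estimators are
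$$\hat H_n(x)=\int_{[0,x]}\frac{dN_n(y)}{n\bar L_n(y-)},\qquad 1-\hat F_n(x)=\prod_{y\le x}\{1-\hat H_n(y)+\hat H_n(y-)\}.$$
Smoothing them gives
$$\tilde f_n(t)=\frac1{b_n}\int k\Big(\frac{t-x}{b_n}\Big)d\hat F_n(x),\qquad \tilde h_n(t)=\frac1{b_n}\int k\Big(\frac{t-x}{b_n}\Big)d\hat H_n(x).$$
Let $f_n$ and $h_n$ be the same integrals with $F$ and $H$ in place of $\hat F_n$ and $\hat H_n$.

For independent data the error at a point is of order $(\ln\ln n/(nb_n))^{1/2}$, and the kernel enters the limit only through $\int k^2$. See Hall (1981) and, under censoring, Diehl and Stute (1988) and Lo et al. (1989). For NA data, Shi et al. (2019) gave representations of both estimators which yield
$$|\tilde f_n(t)-f_n(t)|+|\tilde h_n(t)-h_n(t)|=O\big(b_n^{-1}(n^{-1}\ln n)^{1/2}\big)\quad a.s.\tag{1.1}$$
for compactly supported kernels of bounded variation. (Their definition of $f_n$ is printed with a sub-distribution function, but their proof uses $F$.) Related upper bounds under wider dependence conditions are due to Li et al. (2018), Wu et al. (2022) and Ba et al. (2026). We know of no published result that identifies the kernels for which (1.1) is sharp.

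Our purpose is to identify them. We work under the following conditions.

**(A1)** The sequences $\{T_i\}$ and $\{Y_i\}$ are NA and independent of each other, and $F$ and $G$ are continuous. The point $t\in(0,\tau_L)$ is fixed. Near $t$, $F$ has a density $f$ with $0<f_-\le f\le f_+<\infty$.

**(A2)** The kernel $k$ is a right-continuous probability density of bounded variation, zero outside $[-1,1]$ and continuous at $0$. The bandwidth is $b_n=c_0n^{-\gamma}$ with $c_0>0$ and $0<\gamma<1/2$.

Put $\varepsilon_n=(b_n\sqrt n)^{-1}$, and let $\Delta_n$ denote either of
$$\{\tilde f_n(t)-f_n(t)\}/\varepsilon_n,\qquad S_T(t)\{\tilde h_n(t)-h_n(t)\}/\varepsilon_n .$$
Thus (1.1) reads $\Delta_n=O(\sqrt{\ln n})$. Let $\mu=|dk|$, $V=\mu(\mathbb R)$ and $\mu_\varepsilon(u)=\mu([u-\varepsilon,u+\varepsilon])$. The lower information dimension of $\mu/V$, a notion going back to Rényi (1959), is
$$d(k)=\liminf_{\varepsilon\to0}\frac1{V\ln\varepsilon}\int\ln\mu_\varepsilon(u)\,\mu(du)\in[0,1].$$

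We prove that $\Delta_n=o(\sqrt{\ln n})$ a.s. in every model satisfying (A1) exactly when $d(k)=1$. We also find the worst-case almost sure order of $\Delta_n$ for several classes of kernels.

| Kernel | Worst-case order of $\Delta_n$ |
|---|---|
| Lipschitz, such as Epanechnikov | $(\ln\ln n)^{1/2}$ |
| Proportional to $\{\ln(e/(1-\lvert u\rvert))\}^{-a}$, $0<a<1/2$ | $(\ln n)^{1/2-a}$ |
| Cantor type, with any Hölder exponent below one | $(\ln n)^{1/2}$ |
| With a jump, such as uniform | $(\ln n)^{1/2}$ |

The examples are NA sequences whose empirical process has independent components at points only slightly more than $n^{-1/2}$ apart. As $b_n$ decreases, the rescaled measure $dk$ moves across these points. The more concentrated it is, the more independent chances it has to produce a large error.

## 2 Main results and their proofs

Below, $c$ and $C$ are positive constants that may change from line to line, and estimates are meant for large values of the index. We start with the published results that we use.

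**Lemma 1.**

(a) (Shao, 2000) *Let $\xi_1,\dots,\xi_n$ be bounded and NA, and let $\psi$ be convex and nondecreasing. Then $E\psi(\sum_{i\le n}\xi_i)$ and $E\psi(\max_{m\le n}\sum_{i\le m}\xi_i)$ are at most their values for independent variables with the same marginals. In particular, Hoeffding's inequality holds for NA variables.*

(b) (Wu and Chen, 2013) *Under (A1), $\sup_{x\le\tau}|\hat F_n(x)-F(x)|=O((n^{-1}\ln n)^{1/2})$ a.s. for each $\tau<\tau_L$.*

(c) (Joag-Dev et al., 1983) *Let $\xi,\xi'$ be jointly Gaussian vectors with $\operatorname{cov}(\xi_a,\xi'_b)\le0$ for all $a,b$. Then $\operatorname{cov}(\psi_1(\xi),\psi_2(\xi'))\le0$ for bounded measurable nondecreasing $\psi_1,\psi_2$.*

(d) (Freedman, 1975) *If a martingale starts at zero, has increments bounded by $2$ and has total conditional variance at most $v$ up to time $n$, then $P(|M_n|\ge y)\le2\exp\{-y^2/(2v+4y)\}$.*

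Write $U_i=F(T_i)$, $x_n(u)=F(t-b_nu)$ and
$$A_n(x)=\sum_{i\le n}\{I(U_i\le x)-x\},\qquad K_n=\int A_n(x_n(u))\,dk(u).$$
Both $\{U_i\}$ and $\{X_i\}$ are NA. Hoeffding's inequality at $n$ equally spaced quantiles therefore gives
$$\sup_x|A_n(x)|+n\sup_x|\bar L_n(x)-\bar L(x)|=O(\sqrt{n\ln n})\quad a.s.\tag{2.1}$$
The next lemma removes the censoring from the problem.

**Lemma 2.** *Under (A1) and (A2), $\Delta_n=K_n/\sqrt n+O(\sqrt{b_n\ln n})$ a.s.*

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$p=F(t),\qquad \sigma=\sqrt{p(1-p)},\qquad \sigma_*=\phi(\Phi^{-1}(p)),$$
$$D_\varepsilon(u)=\ln^+\frac{\mu_\varepsilon(u)}\varepsilon,\qquad \Psi_n=\int\{2\ln\ln n+2D_{\varepsilon_n}(u)\}^{1/2}\mu(du).$$

**Theorem 1.** *Under (A1) and (A2), $\limsup_n|\Delta_n|/\Psi_n\le\sigma$ a.s.*

We say that a bound *holds in a stationary example* if there is a strictly stationary ergodic NA sequence $\{T_i\}$ with the given marginal $F$ for which it holds almost surely. The same sequence must serve for both signs, both versions of $\Delta_n$ and every censoring sequence allowed by (A1). It may depend on $t$, $k$ and $\{b_n\}$.

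**Theorem 2.** *Under (A1) and (A2),*
$$\limsup_n\frac{|\Delta_n|}{\sqrt{(1-2\gamma)\ln n}}\le\sigma V\sqrt{1-d(k)}\quad a.s.,\tag{2.2}$$
*and the bound*
$$\limsup_n\frac{\pm\Delta_n}{\sqrt{(1-2\gamma)\ln n}}\ge\sigma_*V\big(1-\sqrt{d(k)}\big)\tag{2.3}$$
*holds in a stationary example. Hence $O$ can be replaced by $o$ in (1.1), for all models satisfying (A1), if and only if $d(k)=1$.*

**Theorem 3.** *Assume (A1) and (A2). In cases (a) and (b) below, $\limsup_n|\Delta_n|/r_n\le\sigma$ a.s., and $\limsup_n\pm\Delta_n/r_n\ge\sigma_*$ holds in a stationary example. In case (c) the same is true with other positive finite constants.*

(a) *The kernel is Lipschitz on $\mathbb R$, and $r_n=V\sqrt{2\ln\ln n}$.*

(b) *As $\varepsilon\to0$, the ratio $\ln\mu_\varepsilon(u)/\ln\varepsilon$ tends to a constant $\alpha<1$ on a set of $\mu$-measure $v>0$, and to $1$ $\mu$-a.e. elsewhere. Here $r_n=v\sqrt{(1-\alpha)(1-2\gamma)\ln n}$.*

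(c) *On $(-1,1)$ the kernel is proportional to $\{\ln(e/(1-|u|))\}^{-a}$ with $0<a<1/2$, and $r_n=(\ln n)^{1/2-a}$.*

**Remark 1.** By Lebesgue's differentiation theorem, case (b) covers piecewise absolutely continuous kernels with jumps, with $\alpha=0$ and $v$ the sum of the absolute jumps. It also covers $k(u)=C_\alpha(1-|u|)$, where $C_\alpha$ is the Cantor function of the symmetric self-similar Cantor set of dimension $\alpha\in(0,1)$ in $[0,1]$. This kernel is Hölder continuous with exponent $\alpha$, and $v=2$.

**Remark 2.** Proposition 1 of Shi et al. (2019) is an iterated logarithm law of order $(\ln\ln n/(nb_n))^{1/2}$, stated conditionally on an NA version of Hall's theorem. Our bandwidths satisfy its conditions, and its conclusion would force $\Delta_n\to0$. By Theorem 3, that conclusion does not follow from NA, even with stationarity.

**Remark 3.** We do not determine the best constants. The ratio $\sigma/\sigma_*$ equals $\sqrt{\pi/2}$ at the median of $F$ and is unbounded as $p$ approaches $0$ or $1$. Neither constant depends on the censoring distribution.

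*Proof of Lemma 2.* Put $k_i=k((t-T_i)/b_n)$. Since $k_i=\int I(U_i\le x_n(u))\,dk(u)$, we have $K_n=\sum_{i\le n}(k_i-Ek_i)$. By (2.1) and $\gamma<1/2$, only $O(nb_n)$ of the $k_i$ are nonzero. The estimators can be written as
$$\tilde f_n(t)=\frac1{nb_n}\sum_{i\le n}k_i\delta_i\frac{1-\hat F_n(T_i-)}{\bar L_n(T_i-)},\qquad \tilde h_n(t)=\frac1{nb_n}\sum_{i\le n}\frac{k_i\delta_i}{\bar L_n(T_i-)}.$$
By Lemma 1(b) and (2.1), replacing $\hat F_n$ and $\bar L_n$ by $F$ and $\bar L$ costs $O((n^{-1}\ln n)^{1/2})$. The summands become $k_i\delta_i/S_Y(T_i)$ and $k_i\delta_i/\bar L(T_i)$.

Given $\{T_i\}$, these are bounded nondecreasing functions of the $Y_i$, with means $k_i$ and $k_i/S_T(T_i)$. By the conditional Hoeffding inequality and the Borel–Cantelli lemma, replacing them by their means changes each sum by $O(\sqrt{nb_n\ln n})$. This proves the claim for $\tilde f_n$.

For $\tilde h_n$, note also that $x\mapsto k((t-x)/b_n)\{1/S_T(x)-1/S_T(t)\}$ has total variation $O(b_n)$. Its centred sum over $T_1,\dots,T_n$ is therefore $O(b_n\sqrt{n\ln n})$ by (2.1). ∎

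*Proof of Theorem 1.* If $J$ is an interval of length at most $\varepsilon$, then $\mu_\varepsilon\ge\mu(J)$ on $J$. Hence
$$\int_J\mu_\varepsilon(u)^{-1}\mu(du)\le1.\tag{2.4}$$

Fix $\theta\in(1,2)$, let $m=\lfloor\theta^j\rfloor$, and consider the block $\lfloor\theta^{j-1}\rfloor<n\le m$. Put $y_l=p+l/\sqrt m$. For $n$ in the block and $|u|\le1$, the points $x_n(u)$ lie in at most $C/\varepsilon_m$ intervals $[y_l,y_{l+1})$, all within $Cb_m$ of $p$. For these $l$ define
$$\xi_l=\frac1{\theta\sigma\sqrt m}\max_{n\le m}\big(|A_n(y_l)|\vee|A_n(y_{l+1})|\big).$$
By monotonicity, $|A_n(x)|\le\sqrt m(\theta\sigma\xi_l+1)$ on $[y_l,y_{l+1})$.

Lemma 1(a) and Doob's $L^2$ inequality give, for $s>0$,
$$E\exp\{s\max_{n\le m}\pm A_n(y)\}\le4\exp\{ms^2e^sy(1-y)/2\}.$$
Take $s=z/(\sigma\sqrt m)$ with $0<z\le\ln m$. Then $e^sy(1-y)\le\theta\sigma^2$ at the relevant points, so $P(\xi_l>z)\le16e^{-\theta z^2/2}$. Consequently $\max_l\xi_l\le\ln m$ eventually a.s., and $E[e^{\xi_l^2/2};\xi_l\le\ln m]\le C$. Markov's inequality and the Borel–Cantelli lemma show that, a.s. for large $j$,
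$$\varepsilon_m\sum_le^{\xi_l^2/2}\le j^\theta.\tag{2.5}$$

Fix $n$ in the block, and define $l(u)$ by $x_n(u)\in[y_{l(u)},y_{l(u)+1})$. Each level set of $l(\cdot)$ is an interval of length at most $\varepsilon_n/f_-$. By (2.4), the $\mu$-integral of $e^{-D_{\varepsilon_n}}$ over it is at most $C\varepsilon_m$. We apply the elementary inequality
$$z\le a+e^{(z^2-a^2)/2}\qquad(z,a\ge0)$$
with $z=\xi_{l(u)}$ and $a^2=2\theta\ln j+2D_{\varepsilon_n}(u)$. Together with (2.5) it gives
$$\int\xi_{l(u)}\,\mu(du)\le\int\{2\theta\ln j+2D_{\varepsilon_n}(u)\}^{1/2}\mu(du)+C.$$
Since $\ln j\sim\ln\ln n$, $m\le(\theta+o(1))n$ and $\Psi_n\to\infty$, it follows that $\limsup|K_n|/(\sqrt n\,\Psi_n)\le\theta^2\sigma$. Let $\theta\downarrow1$ and use Lemma 2. ∎

**Remark 4.** The term $D_{\varepsilon_n}$ comes from the motion of the bandwidth. Suppose instead that $b_n=c_02^{-\gamma\lceil\log_2n\rceil}$. Lemma 2 is unchanged, and each block now contains at most two maps $l(\cdot)$. Markov's inequality can be applied directly to $\int e^{\xi_{l(u)}^2/2}\mu(du)$, and the choice $a^2=2\theta\ln j$ gives $\limsup|\Delta_n|/\sqrt{2\ln\ln n}\le\sigma V$ a.s. for every kernel in (A2).

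We now construct the examples. Let $n_j$ be increasing integers, put $\ell_j=\ln n_j$, and assume that $\ln(n_{j+1}/n_j)/\ln\ell_j\to\infty$. Set
$$\beta_j=2f_+b_{n_j},\qquad\lambda_j=\ell_j^2/n_j,\qquad\rho_j=\ell_j^2/\sqrt{n_j},\qquad s_j=\ell_j^3/\sqrt{n_j},$$
$$\mathcal G_j=\{p+ls_j:\ l\in\mathbb Z,\ \beta_j/\ell_j\le|l|s_j\le\beta_j\},\qquad\mathcal G=\bigcup_j\mathcal G_j.$$
After discarding finitely many $j$, we may assume that $\mathcal G\subset(0,1)$, $\lambda_j<1$, $\ell_j>4$, $\rho_j$ decreases and $\beta_{j+1}+s_j\le\beta_j/\ell_j$. Distinct points of $\mathcal G_j$ and $\mathcal G_{j'}$ are then at least $s_{j\wedge j'}$ apart, and $\mathcal G$ accumulates only at $p$.

For $x\in\mathcal G_j$ and $n_j\le n\le2n_j$, define
$$\Lambda_x(y)=(1-|y-x|/s_j)^+,\qquad c_n(x)=\int\Lambda_x(x_n(u))\,dk(u).$$
Clearly $\sum_{x\in\mathcal G_j}|c_n(x)|\le V$. With $C_1=8f_+/f_-$ we have
$$\sum_{x\in\mathcal G_j}\Lambda_x(x_n(u))=1\qquad\text{for }C_1/\ell_j<|u|\le1.\tag{2.6}$$
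Finally, put
$$\omega_j=\mu([-C_1/\ell_j,C_1/\ell_j]),\qquad\pi_j=V-\min_{n_j\le n\le2n_j}\sum_{x\in\mathcal G_j}|c_n(x)|.$$

Both quantities tend to zero. For $\omega_j$ this is the continuity of $k$ at $0$. For $\pi_j$, take a uniformly continuous $g$ with $|g|\le1$, and let $u_x=(t-F^{-1}(x))/b_n$. If $\Lambda_x(x_n(u))>0$, then $|u_x-u|\le s_j/(f_-b_n)\to0$. By (2.6), $\sum_xg(u_x)c_n(x)\to\int g\,dk$ uniformly in $n$, and this limit can be made arbitrarily close to $V$.

**Lemma 3.** *For each $j$, let $(W_i(x))_{x\in\mathcal G_j}$, $i\in\mathbb Z$, be i.i.d. centred Gaussian vectors whose coordinates have variance at most one. Let these families be independent for different $j$. On an enlarged probability space there is a strictly stationary ergodic NA sequence with marginal $F$ such that, a.s. and uniformly for $n_j\le n\le2n_j$,*
$$\frac{K_n}{\sqrt n}=\sigma_*\sum_{x\in\mathcal G_j}c_n(x)\frac1{\sqrt n}\sum_{i=1}^nW_i(x)+O\big(1+\omega_j\sqrt{\ell_j}\big).\tag{2.7}$$

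*Proof. Step 1: the sequence.* For $i\in\mathbb Z$, take standard normal $Z_i$ and uniform $\eta_i$ on $(0,1)$, all independent of one another and of the $W_i(x)$. For $x\in\mathcal G_j$ let
$$e_i(x)=-\lambda_j\sum_{r\ge1}(1-\lambda_j)^{r-1}\{Z_{i-r}+W_{i-r}(x)\}.$$
Let $\hat e_i(x)$ be the point of $[-\rho_j,\rho_j]$ nearest to $e_i(x)$, and put
$$Z_i(x)=Z_i+\hat e_i(x)=\operatorname{median}\{Z_i-\rho_j,\ Z_i+e_i(x),\ Z_i+\rho_j\}.$$
This variable has a continuous law. Its $x$-quantile $z(x)$ satisfies $|z(x)-\Phi^{-1}(x)|\le\rho_j$. Thus the event $B_i(x)=\{Z_i(x)\le z(x)\}$ has probability $x$, and
$$\{Z_i\le\Phi^{-1}(x)-2\rho_j\}\subset B_i(x)\subset\{Z_i\le\Phi^{-1}(x)+2\rho_j\}.$$
Since $(\Phi^{-1})'>1$ and $s_j>4\rho_j$, the events $B_i(x)$ increase with $x\in\mathcal G$. Define
$$U_i^-=\sup\big(\{0\}\cup\{x\in\mathcal G:B_i(x)\text{ fails}\}\big),\qquad U_i^+=\inf\big(\{1\}\cup\{x\in\mathcal G:B_i(x)\text{ holds}\}\big),$$
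$$U_i=(1-\eta_i)U_i^-+\eta_iU_i^+,\qquad T_i=F^{-1}(U_i).$$

For neighbouring points $x<x'$ of $\mathcal G\cup\{0,1\}$, we have $(U_i^-,U_i^+)=(x,x')$ with probability $x'-x$. These probabilities sum to one. Hence $U_i$ is uniform, and $\{U_i\le x\}=B_i(x)$ a.s. for $x\in\mathcal G$. The sequence is a fixed function of the shifts of an i.i.d. sequence, so it is stationary and ergodic.

*Step 2: negative association.* Let $m\ge1$, $x\in\mathcal G_j$ and $x'\in\mathcal G_{j'}$. Write $\lambda=\lambda_j$, $\lambda'=\lambda_{j'}$ and $w=\operatorname{cov}(W_0(x),W_0(x'))$. Summing a geometric series gives
$$\operatorname{cov}\big(Z_{i+m}+e_{i+m}(x),\,Z_i+e_i(x')\big)=\lambda(1-\lambda)^{m-1}\Big\{-1+(1+w)\frac{(1-\lambda)\lambda'}{\lambda+(1-\lambda)\lambda'}\Big\}.$$
If $j\ne j'$, then $w=0$ and the fraction is below $1$. If $j=j'$, then $w\le1$ and the fraction is below $1/2$. So the covariance is negative. Moreover,
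$$\operatorname{cov}(Z_{i+m}+e_{i+m}(x),Z_i)<0,\qquad\operatorname{cov}(Z_{i+m},Z_i+e_i(x))=0.$$
Therefore the Gaussian families
$$\Gamma_i=\big(Z_i,\ \Phi^{-1}(\eta_i),\ (Z_i+e_i(x))_{x\in\mathcal G}\big)$$
have nonpositive cross-covariances for different $i$.

By the median formula, $U_i$ is a nondecreasing function of $\Gamma_i$. If only the grids with $j\le J$ are used, the resulting sequence is NA by Lemma 1(c), and its terms differ from the $U_i$ by at most $2\beta_J$. Since NA is preserved under limits, $\{U_i\}$ and $\{T_i\}$ are NA.

*Step 3: reduction to the grid.* Let $n_j\le n\le2n_j$, and condition on all the $Z_i$ and $W_i(x)$. The $U_i$ are then independent and uniform on their cells $[U_i^-,U_i^+]$. The summand $k_i$ vanishes unless this cell meets $[p-\beta_j/2,p+\beta_j/2]$, in which case $|U_i-p|\le\beta_j$. By (2.1) there are $O(n\beta_j)$ such indices. Hoeffding's inequality and the Borel–Cantelli lemma show that $K_n$ differs from its conditional mean by $O(\sqrt{n\beta_j\ell_j})=o(\sqrt n)$.

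The conditional mean of $A_n(\cdot)$ is its linear interpolant between grid points. We use (2.6) for $|u|>C_1/\ell_j$ and (2.1) for the remaining $u$, and obtain
$$K_n=\sum_{x\in\mathcal G_j}c_n(x)A_n(x)+O\big(\sqrt n+\omega_j\sqrt{n\ell_j}\big).\tag{2.8}$$

*Step 4: expansion at a grid point.* For $x\in\mathcal G_j$ let $\chi_i=I(B_i(x))-I(Z_i\le\Phi^{-1}(p))$. Given the variables with index below $i$, its mean is $\Phi(z(x)-\hat e_i(x))-p$ and its second moment is at most $C\beta_j$. By Lemma 1(d), the associated martingale exceeds $\sqrt n$ in absolute value at time $n$ with probability at most $2e^{-c/\beta_j}$. This is summable over all $j$, $n$ and $x$ in question.

Since $E\Phi(z(x)-\hat e_i(x))=x$, $E\hat e_i(x)=0$ and $\phi(z(x))=\sigma_*+O(\beta_j)$, Taylor's formula gives
$$\Phi(z(x)-\hat e_i(x))-x=-\sigma_*\hat e_i(x)+O(\rho_j\beta_j).$$
Here $n\rho_j\beta_j=o(\sqrt n)$.

Next, $\operatorname{var}e_i(x)\le2\lambda_j$, so $P(|e_i(x)|>\rho_j)\le2e^{-\ell_j^2/4}$. Hence, a.s. for large $j$, we have $\hat e_i(x)=e_i(x)$ for all $x\in\mathcal G_j$ and $1\le i\le2n_j+1$. The recursion $e_{i+1}=(1-\lambda_j)e_i-\lambda_j(Z_i+W_i)$ yields
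$$-\sum_{i=1}^ne_i(x)=\sum_{i=1}^n\{Z_i+W_i(x)\}+\frac{e_{n+1}(x)-e_1(x)}{\lambda_j}.$$
The last term is at most $2\rho_j/\lambda_j=2\sqrt{n_j}$ in absolute value. Altogether, uniformly in $x$ and $n$,
$$A_n(x)=R_n+\sigma_*\sum_{i=1}^nW_i(x)+O(\sqrt n),\qquad R_n=\sum_{i=1}^n\{I(Z_i\le\Phi^{-1}(p))-p+\sigma_*Z_i\}.$$
The i.i.d. sum $R_n$ is $O(\sqrt{n\ln n})$ and does not depend on $x$. Also $|\sum_xc_n(x)|\le\omega_j$, by (2.6) and $\int dk=0$. Substitution in (2.8) proves (2.7). ∎

The next lemma chooses the $W_i(x)$ so as to exploit a small set that carries part of $\mu$.

**Lemma 4.** *Suppose that $n_{j+1}\ge n_j^2$. Let $E_j\subset\{\ell_j^{-1/2}\le|u|\le1\}$ be a Borel set covered by $Q_j\ge1$ intervals of length $\varepsilon_{n_j}$, and assume that $q_j:=-\ln(Q_j\varepsilon_{n_j})\ge c\ell_j$. Then*
$$\max_{n_j\le n\le2n_j}\pm\Delta_n\ge(\sigma_*-o(1))\,\mu(E_j)\sqrt{2q_j}-O\big(\sqrt{\ln\ell_j}+(\omega_j+\pi_j)\sqrt{\ell_j}\big)$$
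*holds in a stationary example. If $k$ is monotone on each side of zero, $\pi_j$ may be omitted.*

*Proof.* Write $N=n_j$ and $\varepsilon=\varepsilon_N$, and drop the subscript $j$ from the other numbers and from $E_j$. For $N\le n\le2N$, let $\mathcal H_n$ be the set of points of $\mathcal G_j$ at distance less than $s$ from $x_n(E)$. Each covering interval has an image of length at most $f_+/\sqrt N\le s$, so $|\mathcal H_n|\le3Q$.

For $u\in E$, the sequence $n\mapsto x_n(u)$ is monotone with steps at least $cb_N\ell^{-1/2}/N$. Since $s/b_N=\ell^3\varepsilon$, the proportion of $n\in[N,2N]$ for which $x_n(u)$ is within $s$ of a given point is at most $C\ell^4\varepsilon$.

Let $M=\lfloor e^q/\ell^5\rfloor$. We choose sample sizes $m_1,\dots,m_M\in[N,2N]$ successively. At stage $r$, the set $\mathcal U=\bigcup_{r'<r}\mathcal H_{m_{r'}}$ has at most $3QM$ points. Averaging over $n$ shows that some $m_r$ satisfies
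$$\mu\{u\in E:\operatorname{dist}(x_{m_r}(u),\mathcal U)<s\}\le CQM\ell^4\varepsilon\,\mu(E)\le C\mu(E)/\ell.$$
Put $\mathcal I_r=\mathcal H_{m_r}\setminus\mathcal U$. These sets are disjoint.

Let $\bar c_n(x)=\int\Lambda_x(x_n(u))\mu(du)$. By (2.6), $\sum_{x\in\mathcal I_r}\bar c_{m_r}(x)\ge(1-C/\ell)\mu(E)$. The differences $\bar c_n(x)-|c_n(x)|$ are nonnegative and sum to at most $\pi$ over $\mathcal G_j$. Hence
$$v_r:=\sum_{x\in\mathcal I_r}|c_{m_r}(x)|\ge(1-C/\ell)\mu(E)-\pi.\tag{2.9}$$
If $k$ is monotone on each side of zero, these differences vanish, because each $\Lambda_x$ is supported on one side of $p$.

Take independent standard normal variables $W_i^{(r)}$. Set $W_i(x)=\operatorname{sgn}(c_{m_r}(x))W_i^{(r)}$ for $x\in\mathcal I_r$, and $W_i(x)=0$ at the remaining points of $\mathcal G_j$. At $n=m_r$ the main term of (2.7) equals
$$\sigma_*(v_r\zeta_r+\zeta_r'),\qquad\zeta_r=m_r^{-1/2}\sum_{i=1}^{m_r}W_i^{(r)}.$$
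The $\zeta_r$ are i.i.d. standard normal. Each $\zeta'_r$ is centred Gaussian with variance at most $V^2$, and is independent of $\zeta_r$.

Define $y$ by $M(1-\Phi(y))=\ln\ell$, so that $y\sim\sqrt{2q}$. Then
$$P(\max_r\zeta_r<y)\le\ell^{-1},\qquad P\big(\zeta_r\ge y\text{ and }|\zeta_r'|>2V\sqrt{\ln\ell}\text{ for some }r\big)\le2\ell^{-2}\ln\ell.$$
Both bounds are summable in $j$, since $\ell_{j+1}\ge2\ell_j$. The same holds with $-\zeta_r$ in place of $\zeta_r$. The Borel–Cantelli lemma, (2.7), (2.9) and Lemma 2 now give the claim. ∎

*Proof of Theorem 2.* We have $0\le D_\varepsilon-\ln(\mu_\varepsilon/\varepsilon)\le\varepsilon/\mu_\varepsilon$. For $\varepsilon\le1$, the last function has $\mu$-integral at most $3$ by (2.4). Therefore
$$\limsup_{\varepsilon\to0}\frac{\int D_\varepsilon\,d\mu}{V\ln(1/\varepsilon)}=1-d(k).\tag{2.10}$$
By the Cauchy–Schwarz inequality,
$$\Psi_n\le V\sqrt{2\ln\ln n}+\Big(2V\int D_{\varepsilon_n}d\mu\Big)^{1/2}.$$
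Since $2\ln(1/\varepsilon_n)\sim(1-2\gamma)\ln n$, Theorem 1 gives (2.2). When $d(k)=1$, (2.3) follows as well.

For the other lower bounds we first cover the set $\{D_\varepsilon\ge z\}$, where $z>0$. Choose a maximal family of disjoint intervals $[u-\varepsilon,u+\varepsilon]$ centred in this set. Each has mass at least $\varepsilon e^z$. Doubling them shows that the set is covered by at most $4Ve^{-z}/\varepsilon$ intervals of length $\varepsilon$.

Now let $n_{j+1}\ge n_j^2$, and write $D^{(j)}=D_{\varepsilon_{n_j}}$ and $z_j=\ln(V/\varepsilon_{n_j})$, so that $0\le D^{(j)}\le z_j$. Given $\kappa_j\in(0,1]$ bounded away from zero, apply Lemma 4 to
$$E_j=\{\ell_j^{-1/2}\le|u|\le1:\ D^{(j)}(u)\ge\kappa_jz_j\}.$$
We may take $q_j\ge\kappa_jz_j-C$. Since $\mu\{|u|<\ell_j^{-1/2}\}$, $\omega_j$ and $\pi_j$ tend to zero, the bound
$$\limsup_n\frac{\pm\Delta_n}{\sqrt{(1-2\gamma)\ln n}}\ge\sigma_*\liminf_j\sqrt{\kappa_j}\,\mu\{D^{(j)}\ge\kappa_jz_j\}\tag{2.11}$$
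holds in a stationary example.

Suppose that $d(k)<1$. For $\varepsilon_{n+1}\le\varepsilon\le\varepsilon_n$ we have $D_\varepsilon\le D_{\varepsilon_n}+\ln(\varepsilon_n/\varepsilon_{n+1})$. So the $n_j$ can be chosen such that the upper limit in (2.10) is reached along $\varepsilon_{n_j}$. Put
$$w_j=V^{-1}\sup_{0<\kappa\le1}\sqrt\kappa\,\mu\{D^{(j)}\ge\kappa z_j\}\in[0,1].$$
Then
$$\frac{\int D^{(j)}d\mu}{Vz_j}\le\int_0^1\min(1,w_j\kappa^{-1/2})\,d\kappa=1-(1-w_j)^2.$$
Thus $\liminf w_j\ge1-\sqrt{d(k)}>0$. Values $\kappa_j$ that attain the supremum up to $o(1)$ are eventually bounded away from zero, and (2.11) gives (2.3). ∎

*Proof of Theorem 3.* (a) The functions $D_\varepsilon$ are uniformly bounded, so $\Psi_n\sim r_n$ and Theorem 1 gives the upper bound.

For the lower bound take $n_j=\lceil\exp(j\ln^2j)\rceil$. This sequence satisfies the growth condition of the construction, and $\ln\ln n_j\sim\ln j$. In Lemma 3 let $W_i(x)=\operatorname{sgn}(c_{n_j}(x))W_i^{(j)}$ for $x\in\mathcal G_j$, with independent standard normal $W_i^{(j)}$. Since $\omega_j=O(1/\ell_j)$ and $\pi_j\to0$,
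$$\Delta_{n_j}=\sigma_*(V-o(1))\zeta_j+O(1),$$
where the $\zeta_j$ are i.i.d. standard normal. The claim follows because $\limsup\pm\zeta_j/\sqrt{2\ln j}=1$ a.s.

(b) The ratio $D_\varepsilon/\ln(V/\varepsilon)$ lies in $[0,1]$. It tends to $1-\alpha$ on a set of mass $v$ and to $0$ $\mu$-a.e. elsewhere. Dominated convergence gives $\Psi_n\sim r_n$, and hence the upper bound.

For any sequence with $n_{j+1}\ge n_j^2$, let $\kappa_j$ increase to $1-\alpha$ so slowly that $\mu\{D^{(j)}\ge\kappa_jz_j\}\to v$. Then (2.11) is the required lower bound.

(c) Write $y(u)=-\ln(1-|u|)$, so that $k=c_a(1+y)^{-a}$ with a normalizing constant $c_a$. Then $|k'|\le Ce^y$ and $\mu\{y\ge z\}=2c_a(1+z)^{-a}$. Using the derivative bound when $1-|u|\ge2\varepsilon$ and $\mu_\varepsilon\le V$ otherwise, we get
$$D_\varepsilon(u)\le C+\min\{y(u),\ln(1/\varepsilon)\}.$$
Consequently
$$\Psi_n\le C\sqrt{\ln\ln n}+C\int_0^{\ln(1/\varepsilon_n)}z^{-1/2}(1+z)^{-a}dz=O\big((\ln n)^{1/2-a}\big),$$
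and Theorem 1 gives the upper bound.

For the lower bound apply Lemma 4 with $E_j=[1-\varepsilon_{n_j},1]$ and $Q_j=1$. Here $\mu(E_j)\ge c\ell_j^{-a}$ and $\omega_j=O(1/\ell_j)$. The kernel is monotone on each side of zero, so $\pi_j$ is omitted. The main term is at least $c\ell_j^{1/2-a}$, which dominates the error $O(\sqrt{\ln\ell_j})$. ∎
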